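# Asynchronous Federated Regression and SVM: A Minimax Law for Wall-Clock Time and Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Learning (FL) trains one model on data held by many clients, whose response times and energy costs may differ widely. Asynchronous FL (AFL) is meant to keep slow clients from setting the pace. We ask how much time and energy it can save in linear regression and Support Vector Machine (SVM) training when the data are arbitrarily heterogeneous.

We determine both costs up to logarithmic factors, for clients that report only loss values and gradients. For smooth losses, accuracy $\varepsilon$ takes time $\varepsilon^{-1/3}$ times the cubic mean of the delays. For Lipschitz losses such as the hinge, it takes time $\varepsilon^{-2/3}$ times their $3/2$-power mean. The optimal energy has the same dependence on $\varepsilon$ and is governed by the $3/4$- and $3/5$-power means of the energy costs.

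One deterministic algorithm attains the optimal time and energy in the same run, for every profile of delays and costs. At high accuracy, neither randomization nor additional local training can improve on it.

**Index Terms:** Asynchronous Federated Learning, Client Delays, Energy, Minimax Complexity, Support Vector Machines.

## I. Introduction

In FL, a server minimizes the average of the objectives of $C$ clients without collecting their data [1]. The clients differ in their data, so local training drifts away from the global optimum. They also differ in their hardware, so a synchronous round lasts as long as its slowest participant.

Data heterogeneity is well understood for general convex objectives. Control variates remove client drift [3], [4]. The optimal number of rounds is of order $\varepsilon^{-1/2}$ for smooth objectives and $\varepsilon^{-1}$ for Lipschitz ones [5]. Accelerated variance reduction lowers the total number of client contacts to about $\sqrt{C/\varepsilon}$ and $\sqrt C/\varepsilon$, which is again optimal [6], [7].

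Hardware heterogeneity has been studied through time complexity. When only the global objective is assumed smooth, the slowest client multiplies the optimization term [8], [9]. Zhang and Jaillet [10] obtain primal–dual rates that depend on averages of the update periods, with complexity of order $\varepsilon^{-1}$ for Lipschitz objectives. Alahyane et al. [11] use queueing networks to study the trade-offs of a particular asynchronous scheme.

Faster rates are known for some structured problems. Liu et al. [12] obtain the exponent $1/3$ for a single least-squares objective with bounded Hessian trace. Jin et al. [13] obtain related gains with access to individual samples or to two-sided products with the data matrix. Level methods with slowly moving centers were recently developed in [14]–[16], and they give the rate $1/N^3$ after $N$ queries on the $\ell_1$ ball. These results do not treat clients with different speeds and costs.

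### A. Motivation

Forootani and Iervolino [2] test a delay-aware AFL method on linear regression and SVM classification. They record cumulative wall-clock time and an energy proxy, vary the participation fraction, and report that the SVM is more sensitive to delay. Their convergence bound contains neither the delays nor the energy, and its assumptions exclude the hinge loss.

This leaves three questions. Which statistic of the delays determines the training time of each task? Must a faster protocol use more energy? When does random client sampling help?

The general theory does not answer them. Its hard instances have a Hessian trace that grows with the dimension, whereas a linear model with normalized features has bounded trace.

### B. Contributions

Suppose that one contact with client $c$ takes time $\tau_c$ and energy $e_c$. Write $\bar\tau_p=(\frac1C\sum_c\tau_c^p)^{1/p}$, and define $\bar e_p$ in the same way. Up to logarithms and terms independent of $\varepsilon$, the optimal costs are as follows.

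| Loss | Time | Energy |
|---|---|---|
| Smooth (squared, logistic, Huber) | $\bar\tau_3\,\varepsilon^{-1/3}$ | $C\,\bar e_{3/4}\,\varepsilon^{-1/3}$ |
| Lipschitz (hinge, absolute) | $\bar\tau_{3/2}\,\varepsilon^{-2/3}$ | $C\,\bar e_{3/5}\,\varepsilon^{-2/3}$ |

(i) We give a deterministic protocol that attains both columns at once (Theorem 1). It needs no data similarity and no knowledge of the feature covariances.

(ii) We prove matching lower bounds for every profile of delays and costs (Theorem 2). For the two loss classes they hold against randomized protocols. Against deterministic protocols they already hold for the squared loss and the hinge loss.

(iii) With ridge regularization and condition number $\kappa$, the leading time per halving of the error is $\bar\tau_3\kappa^{1/3}$, compared with $\tau_{\max}\sqrt\kappa$ for synchronous acceleration (Corollary 1).

(iv) For equal energy costs, we determine when client sampling saves energy (Corollary 2).

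Several ingredients come from earlier work. Our center is a regularized Steiner point in the spirit of [14], [17], adapted with the online PCA rule of [18]. Combining such centers with an accelerated level method [20] follows [15], [16], and accepted and rejected trials appear in [16]. Freezing slow gradients is the idea of gradient sliding [19]. The lower bounds build on the chains of [5], [6].

Section II gives the assumptions and Section III the algorithm. Section IV constructs the centers, and Section V proves convergence. Section VI proves the lower bounds. Section VII discusses the two tasks, and Section VIII concludes.

## II. Preliminaries and Main Assumptions

**Notation.** The Euclidean unit ball of $\mathbb R^d$ is $\mathcal B$, and $\Pi_K$ is the projection onto $K$. For $\Sigma\succeq0$, let $\|x\|_\Sigma^2=x^\top\Sigma x$. Put $\tau_{\max}=\max_c\tau_c$ and $e_{\rm tot}=\sum_ce_c$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\tilde O$ also hides logarithms.

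**Key mathematical concepts.**

- *Bregman divergence.* $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.
- *Moreau envelope.* For convex $\ell:\mathbb R\to\mathbb R$ and $\eta>0$, let $\ell^\eta(t)=\min_u\{\ell(u)+(t-u)^2/(2\eta)\}$, and let $\ell^0=\ell$. The envelope is convex with $1/\eta$-Lipschitz derivative. If $\ell$ is 1-Lipschitz, then $\ell-\eta/2\le\ell^\eta\le\ell$.
- *Gaussian center.* For a nonempty compact convex $K\subseteq\mathcal B$, let
$$\phi_K(g)=\max_{x\in K}\{\langle g,x\rangle-\tfrac12\|x\|^2\}.$$
This function is convex, and its gradient $\Pi_K$ is 1-Lipschitz. For $g\sim\mathcal N(0,\Gamma)$, define
$$\Phi(K,\Gamma)=\mathbb E\,\phi_K(g),\qquad z(K,\Gamma)=\mathbb E\,\Pi_K(g)\in K.$$
Note that $\Phi(K,0)\le0$ and $\Phi(K,\Gamma)\ge-\frac12$.

### A. Assumptions

There are $C\ge2$ clients. Client $c$ holds a finite dataset $\mathcal D_c$ of pairs $(a,b)\in\mathbb R^d\times\mathbb R$. No relation between the datasets is assumed.

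**Assumption 1 (Normalized features).** The matrix $\Sigma_c=|\mathcal D_c|^{-1}\sum_{(a,b)\in\mathcal D_c}aa^\top$ has trace at most 1. It is unknown to the server.

**Assumption 2 (Loss).** Each $\ell(\cdot,b)$ is convex, and one of two cases holds:

- **(S)** its derivative is 1-Lipschitz, and we put $q=3$;
- **(L)** it is 1-Lipschitz, and we put $q=3/2$.

In both cases, put $s=q/(q+1)$.

**Assumption 3 (Delays and costs).** A contact with client $c$ takes time at most $\tau_c>0$ and costs energy $e_c>0$. These numbers are known. Server computation is free.

The energy proxy of [2] corresponds to $e_c=P_c\tau_c$, where $P_c$ is the power drawn by client $c$.

## III. Problem Formulation

The problem is
$$\min_{x\in\mathcal B}F(x)=\frac1C\sum_{c=1}^CF_c(x),\qquad F_c(x)=\frac1{|\mathcal D_c|}\sum_{(a,b)\in\mathcal D_c}\ell(\langle a,x\rangle,b).$$
Let $F_c^\eta$ be $F_c$ with $\ell$ replaced by $\ell^\eta$. Summing the scalar smoothness inequality over the samples gives
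$$D_{F_c}(x,y)\le\tfrac12\|x-y\|_{\Sigma_c}^2\ \text{ in case (S)},\qquad D_{F_c^\eta}(x,y)\le\tfrac1{2\eta}\|x-y\|_{\Sigma_c}^2\ \text{ for }\eta>0.\tag{1}$$

In a *contact*, the server sends $x\in\mathcal B$ and $\eta\ge0$. The client returns the value and gradient of $F_c^\eta$ at $x$, which takes one pass over its data. At a kink of $\ell$, it uses the slope of least absolute value.

A *protocol* may start contacts adaptively and concurrently, and it may randomize. It has *time* $T$ and *energy* $E<\infty$ if it always outputs some $\hat x\in\mathcal B$ within these budgets. It has *accuracy* $\varepsilon$ if $\mathbb EF(\hat x)-\min_{\mathcal B}F\le\varepsilon$ for every admissible instance in every dimension.

Our algorithm divides the clients into tiers $j=0,\dots,J$, with $J\ge1$. Tier $j$ is contacted about $2^j$ times, and its members are contacted in parallel. We state the algorithm for
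$$\mathcal F=\psi+\sum_{j=0}^Jf_j\quad\text{on a compact convex }X\text{ with }0\in X\subseteq\mathcal B.$$
Here $\psi$ is a known continuous convex function, and $f_j$ is the contribution of tier $j$. Each $f_j$ is convex and differentiable, and
$$D_{f_j}(x,y)\le\tfrac12\|x-y\|_{H_j}^2,\qquad H_j\succeq0,\qquad\operatorname{tr}H_j\le S_j.\tag{2}$$
Only the numbers $S_j$ are known.

The server keeps a convex set $K$, a center $z\in K$, and one affine model $h_j$ per tier. Centers are chosen by the selector of Lemma 2 with horizon $n=(J+1)2^J$. With $\Lambda$ the constant of that lemma, set
$$\alpha_j=1-2^{-2^{-j}},\qquad\delta_j=\tfrac12\Lambda^2S_j16^{-j}.$$
Then $\alpha_0=\frac12$, $\alpha_j\le2^{-j}$ and $(1-\alpha_{j+1})^2=1-\alpha_j$.

**Algorithm 1: Tiered AFL**

*Main loop.*

1. Contact all tiers at $0$, and let $h$ be the tangent of $\sum_jf_j$ there. Let $y$ minimize $\psi+h$ on $X$, and set $\underline F=\psi(y)+h(y)$. Contact all tiers at $y$.
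2. Run $8J$ phases. In each, set $\beta=(\mathcal F(y)+\underline F)/2$ and $K=X$, restart the selector at $z=0$, and call Step$(0,y)$. If the call aborts, set $\underline F=\beta$. Otherwise replace $y$ by the returned point.
3. Output $y$.

*Step$(j,y)$.* Repeat the following *attempt* until it is accepted.

1. Contact tier $j$ at $w=(1-\alpha_j)y+\alpha_jz$. Let $h_j$ be the tangent of $f_j$ at $w$.
2. If $j<J$, set $y'=\text{Step}(j+1,\text{Step}(j+1,y))$.
3. If $j=J$, replace $K$ by $K\cap\{\psi+\sum_ih_i\le\beta\}$. If this set is empty, abort the phase. Otherwise select a new center $z\in K$ and set $y'=(1-\alpha_J)y+\alpha_Jz$.
4. Contact tier $j$ at $y'$. If $f_j(y')-h_j(y')\le\delta_j$, accept and return $y'$.

Fast tiers thus make many updates against stale models of the slow tiers. The value of $\mathcal F$ at the point returned by Step$(0,y)$ is known, because every tier was last contacted there.

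## IV. Theoretical Requisites for Convergence Analysis

A stale model stays accurate as long as the center moves little in the seminorm of its tier. These seminorms are unknown, so the center must move little in all of them. The first lemma treats a single move.

**Lemma 1.** Let $n\ge2$ and $\lambda=6+\sqrt{8\ln n}$. Let $K'\subseteq K\subseteq\mathcal B$ be nonempty, compact and convex. Let $\Gamma'=\Gamma+\Xi$, where $\Gamma,\Xi\succeq0$ and $\operatorname{tr}\Gamma'\le1$. Put
$$\Delta=z(K',\Gamma')-z(K,\Gamma),\qquad m=\Phi(K,\Gamma)-\Phi(K',\Gamma)+\operatorname{tr}\Xi+\tfrac1n.$$
Then
$$\|\Delta\|^2\le3m,\qquad\|\Delta\|_{\Gamma'}\le\lambda m,\qquad\Phi(K',\Gamma')\le\Phi(K',\Gamma)+\tfrac12\operatorname{tr}\Xi.$$

*Proof.* Let $g\sim\mathcal N(0,\Gamma)$ and $\xi\sim\mathcal N(0,\Xi)$ be independent. Define
$$\chi_1=\phi_K-\phi_{K'},\qquad\chi_2(g)=\mathbb E_\xi\phi_{K'}(g+\xi)-\phi_{K'}(g).$$
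Convexity and smoothness of $\phi_{K'}$ give $0\le\chi_2\le\frac12\operatorname{tr}\Xi$, which proves the third claim.

Strong concavity of the maximand in $\phi_K$ gives $\chi_1(g)\ge\frac12\|\Pi_Kg-\Pi_{K'}g\|^2$. Since projections are nonexpansive,
$$\|\Delta\|\le\sqrt{2\,\mathbb E\chi_1}+\sqrt{\operatorname{tr}\Xi}\le\sqrt{3m}.$$

For the second claim, put $\chi=\chi_2-\chi_1$. Then $\Delta=\mathbb E\nabla\chi(g)$ and $\mathbb E|\chi(g)|\le m$. Also $|\chi(g)|\le2\|g\|+\frac12$, so $(\mathbb E\chi^2)^{1/2}\le\frac52$.

Write $g=\Gamma^{1/2}g_0$ with $g_0$ standard normal. Fix a unit vector $u$ and let $Z=\langle u,g_0\rangle$. Gaussian integration by parts and Hölder's inequality give, for $t>0$,
$$\begin{aligned}\langle u,\Gamma^{1/2}\Delta\rangle=\mathbb E[Z\chi(g)]&\le tm+\tfrac52(\mathbb EZ^4)^{1/4}\,\mathbb P(|Z|>t)^{1/4}\\&\le tm+4e^{-t^2/8}.\end{aligned}$$
Take $t=\sqrt{8\ln n}$. Since $m\ge1/n$, we obtain $\|\Delta\|_\Gamma\le(t+4)m$. Finally, $\|\Delta\|_\Xi^2\le\|\Delta\|^2\operatorname{tr}\Xi\le3m^2$, so $\|\Delta\|_{\Gamma'}\le(t+6)m$. ∎

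Lemma 1 controls movement in the directions where $\Gamma$ is large. The next lemma enlarges $\Gamma$ in the directions along which the center has already moved a lot.

**Lemma 2.** For each $n\ge2$ there are a constant $1\le\Lambda\lesssim\log^2n$ and a deterministic selector with the following property. It receives nonempty compact convex sets $\mathcal B\supseteq K_0\supseteq K_1\supseteq\cdots$ one at a time and chooses $z_t\in K_t$, starting with $z_0=\Pi_{K_0}(0)$. For every $n'\le n$ and every $H\succeq0$,
$$\sum_{t=1}^{n'}\|z_t-z_{t-1}\|_H\le\Lambda\sqrt{\operatorname{tr}H}.$$

*Proof.* Put $p=\lceil\log_2n\rceil$ and $\zeta=6p\lambda^2$. We maintain matrices $R_{i,t}$ for $0\le i\le p$, with $R_{i,0}=0$. Set $\Gamma_0=0$.

At step $t\ge1$, let $P_{0,t}=I$. Let $P_{i+1,t}$ be the spectral projector of $R_{i,t-1}$ for the eigenvalues that are at least $\zeta$. Define
$$\Gamma_t=\sum_{i=1}^p2^{i-p}P_{i,t},\qquad z_t=z(K_t,\Gamma_t),\qquad\Delta_t=z_t-z_{t-1}.$$
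Let $m_t$ be the number $m$ of Lemma 1 for this move. Then update
$$v_{i,t}=(P_{i,t}-P_{i+1,t})\Delta_t,\qquad R_{i,t}=R_{i,t-1}+v_{i,t}v_{i,t}^\top/m_t.$$

We prove the following by induction on $t$.

- (a) The ranges of $P_{i,t}$ decrease with $i$ and increase with $t$.
- (b) $\operatorname{tr}\Gamma_t\le1$ and $P_{p+1,t}=0$.
- (c) $R_{i,t-1}\preceq(\zeta+3)I$.

These hold at $t=1$. Suppose that they hold up to $t$, so that Lemma 1 applies to the first $t$ moves.

The vector $v_{i,t}$ is orthogonal to the range of $P_{i+1,t}$. The update therefore leaves $R_{i,t-1}$ unchanged on that invariant subspace, and $P_{i+1,t+1}\succeq P_{i+1,t}$. On the orthogonal complement, the norm was below $\zeta$ and grows by at most $\|\Delta_t\|^2/m_t\le3$. This proves (c). Moreover,
$$\operatorname{ran}P_{i+1,t+1}\subseteq\operatorname{ran}R_{i,t}\subseteq\operatorname{ran}P_{i,t}\subseteq\operatorname{ran}P_{i,t+1},$$
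which completes (a).

For (b), the third claim of Lemma 1 and telescoping give
$$\sum_{k\le t}m_k\le\Phi(K_0,0)-\Phi(K_t,\Gamma_t)+\tfrac32\operatorname{tr}\Gamma_t+\tfrac tn\le3.\tag{3}$$
We also have $2^{i-p}\|v_{i,k}\|^2\le\lambda^2m_k^2$. For $i\ge1$, this follows from $\|\Delta_k\|_{\Gamma_k}\le\lambda m_k$. For $i=0$, it follows from $\|\Delta_k\|^2\le3m_k$ and $2^{-p}\le1/n\le m_k$. Hence
$$\operatorname{rank}P_{i+1,t+1}\le\frac{\operatorname{tr}R_{i,t}}\zeta\le\frac{3\lambda^22^{p-i}}\zeta=\frac{2^{p-i-1}}p.$$
Each of the $p$ terms of $\Gamma_{t+1}$ thus has trace at most $1/p$. For $i=p$, the rank is below 1. This proves (b).

By (b), $\Delta_t=\sum_{i=0}^pv_{i,t}$. Cauchy–Schwarz, (3) and (c) give
$$\sum_{t\le n'}\|v_{i,t}\|_H\le\Big(\sum_{t\le n'}m_t\Big)^{1/2}\operatorname{tr}(HR_{i,n'})^{1/2}\le\sqrt{3(\zeta+3)\operatorname{tr}H}.$$
The lemma follows with $\Lambda=(p+1)\sqrt{3(\zeta+3)}$. ∎

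**Remark 1.** The bound holds for every nested sequence. The sets may therefore depend on earlier centers, as they do in Algorithm 1.

## V. Convergence Analysis of Tiered AFL

### A. Finding the recursion

During a call of Step$(j,\cdot)$, the models $h_0,\dots,h_{j-1}$ are fixed. The call works on the partly stale objective
$$G_j=\psi+\sum_{i<j}h_i+\sum_{i\ge j}f_i.$$
In particular, $G_0=\mathcal F$.

**Lemma 3.** Every completed attempt of Step$(j,y)$ produces $y'=(1-\alpha_j)y+\alpha_j\bar z$, where $\bar z$ is a convex combination of centers selected during that attempt. If the attempt is accepted, then
$$G_j(y')-\beta\le(1-\alpha_j)\big(G_j(y)-\beta\big)+\sum_{i\ge j}2^{i-j}\delta_i.\tag{4}$$

*Proof.* We use downward induction on $j$. The form of $y'$ is immediate for $j=J$. For $j<J$, it follows by composing the two inner calls and using $(1-\alpha_{j+1})^2=1-\alpha_j$.

Next, with the tangent $h_j$ of the current attempt, we have
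$$G_{j+1}(y')-\beta\le(1-\alpha_j)\big(G_{j+1}(y)-\beta\big)+\sum_{i>j}2^{i-j}\delta_i.$$
For $j=J$, this holds because $G_{J+1}$ is convex and is at most $\beta$ at the new center. For $j<J$, it is (4) applied to the two inner calls.

Convexity gives $h_j\le f_j$, so $G_{j+1}(y)\le G_j(y)$. Acceptance gives $G_j(y')\le G_{j+1}(y')+\delta_j$. Combining the three inequalities proves (4). ∎

### B. Bounding the drift

An attempt is rejected when the model has drifted too far from the point at which the tier was contacted. The next lemma limits rejections separately for each tier.

**Lemma 4.** In each phase, tier $j$ starts at most $(j+1)2^j$ attempts. In particular, the selector stays within its horizon $n$.

*Proof.* Consider any moment at which the selector has made at most $n$ moves. Take a completed attempt of tier $j$, and let $z^-$ be the center at its start. Let $\mathcal L$ be the length of the path of centers during the attempt, measured in $\|\cdot\|_{H_j}$.

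By Lemma 3, $y'-w=\alpha_j(\bar z-z^-)$, and $\|\bar z-z^-\|_{H_j}\le\mathcal L$. Thus (2) gives
$$f_j(y')-h_j(y')\le\tfrac12\,4^{-j}\mathcal L^2.$$
A rejection therefore requires $\mathcal L>2^{-j}\Lambda\sqrt{S_j}$. Attempts of one tier do not overlap, and Lemma 2 bounds their total length by $\Lambda\sqrt{S_j}$. Hence tier $j$ has had fewer than $2^j$ rejections.

Let $n_j$ count the attempts of tier $j$ started so far. Each attempt either opens a call or follows a rejection. So $n_0=1$ and $n_j\le2n_{j-1}+2^j$, which gives $n_j\le(j+1)2^j$.

Only attempts of tier $J$ move the center, and each moves it at most once. If attempt number $n+1$ of tier $J$ ever started, the bound would apply at that moment and give $n+1\le n$. The bound therefore holds throughout the phase. ∎

Combining the two lemmas shows that each tier contributes an error that depends only on its own contact rate.

**Lemma 5.** Algorithm 1 contacts tier $j$ at most $16(J+1)^22^j$ times, always at points of $X$. Its output satisfies
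$$\mathcal F(y)-\min_X\mathcal F\le\tfrac52\Lambda^2\sum_{j=0}^JS_j8^{-j}.$$

*Proof.* All query points are convex combinations of points of $X$. By Lemma 4, tier $j$ is contacted at most $2+16J(j+1)2^j\le16(J+1)^22^j$ times.

Put $\varepsilon_0=\sum_j2^j\delta_j=\frac12\Lambda^2\sum_jS_j8^{-j}$ and $U=\mathcal F(y)-\underline F$. Initially $\underline F\le\min_X\mathcal F$, and (2) gives $U\le\frac12\sum_jS_j$.

Any point of $X$ with $\mathcal F\le\beta$ survives every cut. An aborted phase therefore keeps $\underline F$ a valid lower bound and halves $U$. In a completed phase, (4) with $j=0$ gives $\mathcal F(y')\le\beta+U/4+\varepsilon_0$. In both cases the new gap is at most $\frac34U+\varepsilon_0$.

Since $(3/4)^8<1/8$, the gap after $8J$ phases is at most $\frac128^{-J}\sum_jS_j+4\varepsilon_0\le5\varepsilon_0$. ∎

**Theorem 1.** Under Assumptions 1–3, for every $\varepsilon\in(0,\frac12]$ there is a deterministic protocol of accuracy $\varepsilon$ whose time and energy satisfy both
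$$T\lesssim\big(\tau_{\max}+\bar\tau_q\,\varepsilon^{-1/q}\big)\log^5\tfrac1\varepsilon,\qquad E\lesssim\big(e_{\rm tot}+C\bar e_s\,\varepsilon^{-1/q}\big)\log^5\tfrac1\varepsilon.$$

*Proof.* Let $N=2^J$, and define
$$N_c=N\min\Big\{1,\ \frac{\bar\tau_q}{\tau_c},\ \Big(\frac{\bar e_s}{e_c}\Big)^{1-s}\Big\}.$$
Place client $c$ in tier $j(c)=\max\{0,\lceil\log_2N_c\rceil\}$. Then $j(c)\le J$ and $N_c\le2^{j(c)}\le1+2N_c$. Since $q(1-s)=s$,
$$\frac1C\sum_c2^{-qj(c)}\le\frac{N^{-q}}C\sum_c\Big[1+\Big(\frac{\tau_c}{\bar\tau_q}\Big)^q+\Big(\frac{e_c}{\bar e_s}\Big)^s\Big]=3N^{-q}.\tag{5}$$

Run Algorithm 1 with $X=\mathcal B$ and $\psi=0$. In case (S), take $f_j=\frac1C\sum_{j(c)=j}F_c$, and let $S_j$ be the fraction of clients in tier $j$. By (1), Lemma 5 and (5), the error is at most $9\Lambda^2N^{-3}$.

In case (L), replace $F_c$ by $F_c^{\eta_c}$ with $\eta_c=\Lambda2^{-3j(c)/2}$, and take $S_j=\frac1C\sum_{j(c)=j}1/\eta_c$. The error for the original objective is at most
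$$\frac1C\sum_c\Big[\frac{\eta_c}2+\frac{5\Lambda^28^{-j(c)}}{2\eta_c}\Big]\le9\Lambda N^{-3/2}.$$

Both bounds equal $9(\Lambda^{2/3}/N)^q$, and $\Lambda\lesssim J^2$. The least $J$ that makes this at most $\varepsilon$ has $J\lesssim\log(1/\varepsilon)$ and $N\lesssim\varepsilon^{-1/q}\log^{4/3}(1/\varepsilon)$.

Finally, $\tau_cN_c\le N\bar\tau_q$ and $\sum_ce_cN_c\le NC\bar e_s$. Summing the contact counts of Lemma 5 over the tiers gives
$$T\le16(J+1)^3(\tau_{\max}+2N\bar\tau_q),\qquad E\le16(J+1)^2(e_{\rm tot}+2NC\bar e_s).\qquad∎$$

**Corollary 1.** In case (S), let $0<\mu\le1$ and $\kappa=1/\mu$. The objective $F+\frac\mu2\|\cdot\|^2$ can be minimized on $\mathcal B$ to accuracy $\varepsilon$ with
$$T=\tilde O\big((\tau_{\max}+\bar\tau_3\kappa^{1/3})\log\tfrac1\varepsilon\big),\qquad E=\tilde O\big((e_{\rm tot}+C\bar e_{3/4}\kappa^{1/3})\log\tfrac1\varepsilon\big).$$
The hidden logarithms depend only on $\kappa$.

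*Proof.* Suppose that $\|x_i-x^*\|\le\rho=2^{-i}$, as holds for $x_0=0$. Substitute $x=x_i+\rho u$ and divide the objective by $\rho^2$. This preserves (1).

Run the protocol of Theorem 1 with accuracy $\mu/8$ on $X=\{u\in\mathcal B:x_i+\rho u\in\mathcal B\}$, with the rescaled regularizer as $\psi$. The result $x_{i+1}$ has error at most $\mu\rho^2/8$. Strong convexity gives $\|x_{i+1}-x^*\|\le\rho/2$, so $O(\log(1/\varepsilon))$ repetitions suffice. ∎

## VI. Lower Bounds on Time and Energy

In this section, every contact with client $c$ takes exactly $\tau_c$. Put $r=2q/3\in\{2,1\}$. We use the support-vector losses
$$\ell_\theta(t,b)=\tfrac1r\big(|t-b|-\theta\big)_+^r,\qquad\theta\ge0,$$
which satisfy Assumption 2. For $\theta=0$, they are the squared and absolute losses. A sample with zero loss at the query point contributes nothing to the reply, for any $\eta$.

The next lemma measures the error caused by limited access to one group of clients.

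**Lemma 6.** Let $\mathcal S$ be a set of $k$ clients, with $1\le k\le C/2$, and let $N\ge1$. Consider a protocol with accuracy $\varepsilon$, time $T$ and energy $E$.

- (a) If $T\le N\min_{\mathcal S}\tau_c$, then $\varepsilon\gtrsim\frac kCN^{-q}$.
- (b) If $E\le kN\min_{\mathcal S}e_c$ and the protocol is deterministic, then $\varepsilon\gtrsim\frac kCN^{-q}$.
- (c) If $E\le kN\min_{\mathcal S}e_c$, then $\varepsilon\gtrsim\frac{k}{C\log(2k)}\big(N^2(N+k)\big)^{-q/3}$.

For deterministic protocols, (a) and (b) hold already for the squared loss when $q=3$, and for the absolute or hinge loss when $q=3/2$.

*Proof.* **The instance.** Let $M=8\lceil N\rceil$. Let $\nu=1$ in (a) and (b), and $\nu=\lceil k/M\rceil$ in (c). Put $\gamma=(\nu M)^{-1/2}$.

Take orthonormal vectors $u_{h,i}$ for $1\le h\le\nu$ and $1\le i\le M$, and set $u_{h,0}=0$. *Link* $(h,i)$ of chain $h$ is the sample
$$a_{h,i}=\frac{u_{h,i}-u_{h,i-1}}{\sqrt2},\qquad b_{h,i}=\frac\gamma{\sqrt2}\,\mathbf 1_{\{i=1\}}.$$
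All links have zero loss at the unit vector $\gamma\sum u_{h,i}$, so $\min_{\mathcal B}F=0$.

Odd links go to $\mathcal S$, and even links go to a disjoint set $\mathcal S'$ of $k$ clients. All datasets are padded with null samples $(0,0)$ to a common size $n_0$.

**A truncated run.** Keep an even counter $\pi_h$ for each chain, initially 0. While $\pi_h<M$, call link $(h,\pi_h+1)$ the *frontier* of that chain.

A contact started when the counters are $\pi$ is answered as though all links $(h,i)$ with $i>\pi_h+1$ were null. If the client holds $(h,\pi_h+1)$, the counter is raised to $\pi_h+2$ when the reply arrives, unless it is already that large. Thus the server's view involves only directions $u_{h,i}$ with $i\le\pi_h$. We may assume that the protocol respects its budgets on every sequence of replies.

Links are assigned as follows.

- In (a), each member of $\mathcal S$ holds all odd links, and each member of $\mathcal S'$ holds all even links. Take $n_0=M/2$.
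- In (b), do the same, but withhold each odd link from the first $\lfloor k/2\rfloor$ distinct members of $\mathcal S$ contacted while it is the frontier.
- In (c), give each odd link to one independent uniformly random member of $\mathcal S$. Spread the even links evenly over $\mathcal S'$. Take $n_0=\lceil3\nu M/k+\log_2(8k)\rceil$.

In (c), the Chernoff bound $\mathbb P(Y\ge t)\le2^{-t}$, valid for binomial $Y$ and $t\ge6\,\mathbb EY$, shows that some dataset overflows with probability at most $1/8$.

**Agreement with the true run.** Let $\mathcal G$ be the event that each query $x$, and the output, satisfy
$$|\langle u_{h,i},x\rangle|\le\theta/2\quad\text{for all }i>\pi_h,$$
with the counters taken at the moment the point is chosen. On $\mathcal G$, every omitted link has zero loss at the query. The truncated run is then the true run.

For a deterministic protocol in (a) or (b), take $\theta=0$. Choose each direction when its counter reaches it, orthogonal to all earlier queries and directions. Choose the remaining directions at the end, orthogonal also to the output. This is possible for large $d$, since there are at most $E/\min_ce_c$ queries. Then $\mathcal G$ holds.

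Otherwise, take $\theta=\gamma/(8M)$ and a uniformly random orthonormal frame. Condition on the protocol's randomness, the assignment, and the directions reached so far. Every other direction is then uniform on the sphere of their orthogonal complement. Each required inequality therefore fails with probability at most $4/(\theta^2(d-\nu M))$. A union bound gives $\mathbb P(\mathcal G)\ge7/8$ for large $d$.

**Progress.** We claim that the final counters satisfy $\mathbb E\pi_h\le4N$.

In (a), each raise needs a contact with $\mathcal S$ started after the previous raise. Hence $\pi_h\le2N$.

In (b) and (c), there are at most $kN$ contacts with $\mathcal S$. In (b), each raise uses more than $k/2$ of them, so $\pi_h\le4N$.

In (c), fix an odd link and condition on all randomness except its owner. Consider the run in which nobody holds this link. Suppose that $v\le k$ distinct members of $\mathcal S$ are contacted while it is the frontier. The truncated run agrees with this run until the owner is contacted in that period. The link is therefore passed with probability at most $v/k$, while the expected number of contacts with $\mathcal S$ in that period is at least
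$$\sum_{i=1}^v\Big(1-\frac{i-1}k\Big)\ge\frac v2.$$
The frontier periods of one chain are disjoint. Summing over its odd links gives $\mathbb E\pi_h/2\le(2/k)\,kN$, as claimed.

**Error.** By Markov's inequality, $\mathbb P(\pi_h=M)\le\frac12$. So for each $h$, with probability at least $1/4$, no dataset overflows, $\mathcal G$ holds, and $\pi_h<M$.

On this event, the residuals $\rho_i=\langle a_{h,i},\hat x\rangle-b_{h,i}$ sum to $(\langle u_{h,M},\hat x\rangle-\gamma)/\sqrt2$. Hence
$$\sum_{i=1}^M(|\rho_i|-\theta)_+\ge\frac{\gamma-\theta/2}{\sqrt2}-M\theta\ge\frac\gamma2.$$
By Jensen's inequality, the links of this chain have total loss at least $M^{1-r}\gamma^r/8$.

Each link has weight at least $k/(C\nu M\omega)$ in $F$. Here $\omega=1$ in (a) and (b), and $\omega=7\log_2(2k)$ in (c), where $\nu M\ge k$. Summing over the chains gives
$$\varepsilon\ge\frac{k}{32\,C\omega}\big(M^2\cdot\nu M\big)^{-r/2}.$$
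Now $M\le16N$ and $r/2=q/3$. Also $\nu M=M$ in (a) and (b), and $\nu M\le M+k$ in (c). This proves the three bounds. The hinge loss is treated in the Appendix. ∎

**Remark 2.** In the instances with loss $\ell_\theta$, the features held by one client are mutually orthogonal. A gradient step on one sample changes no other local residual, and a sample with zero loss produces no step. The proof therefore also applies when a contact returns the result of any number of local gradient steps, or of an exact local proximal step.

**Theorem 2.** Let $L_C=1+\ln C$. Under Assumptions 1–3, every protocol of accuracy $\varepsilon$, randomized or not, satisfies
$$T+\tau_{\max}\gtrsim\frac{\bar\tau_q\,\varepsilon^{-1/q}}{L_C},\qquad E+Ce_{\rm tot}\gtrsim\frac{C\bar e_s\,\varepsilon^{-1/q}}{L_C^3}.$$
For deterministic protocols, $Ce_{\rm tot}$ can be replaced by $e_{\rm tot}$, and the bounds hold already for the squared loss ($q=3$) and the hinge loss ($q=3/2$).

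*Proof.* For any $w_1\ge\dots\ge w_C\ge0$,
$$\sum_cw_c\le3\sum_{c\le C/2}w_c\le3L_C\max_{k\le C/2}kw_k.\tag{6}$$

Sort the delays in decreasing order. By (6), some $k\le C/2$ has $k\tau_k^q\ge C\bar\tau_q^q/(3L_C)$. Apply Lemma 6(a) to the $k$ slowest clients with $N=(T+\tau_{\max})/\tau_k$. This gives
$$\varepsilon\gtrsim\frac{\bar\tau_q^q}{L_C(T+\tau_{\max})^q},$$
which implies the time bound.

Now sort by energy cost, and choose $k\le C/2$ with $ke_k^s\ge C\bar e_s^s/(3L_C)$. Put $E'=E+Ce_{\rm tot}$ and $N=E'/(ke_k)$, so that $N\ge C\ge k$. Lemma 6(c) gives
$$\varepsilon\gtrsim\frac{kN^{-q}}{CL_C}=\frac{(ke_k^s)^{q+1}}{CL_C\,E'^q}\gtrsim\frac{(C\bar e_s)^q}{L_C^{q+2}E'^q}.$$
Since $(q+2)/q\le3$, the energy bound follows. For deterministic protocols, use Lemma 6(b) with $E'=E+e_{\rm tot}$. ∎

**Remark 3.** We have $\tau_{\max}\le C^{1/q}\bar\tau_q$ and $e_{\rm tot}\le C^{1+1/q}\bar e_s$. For a small absolute constant $c_0$ and $\varepsilon\le c_0C^{-5}$, all additive terms in Theorems 1 and 2 can therefore be dropped. In that range, Algorithm 1 is optimal in both resources among all protocols, up to logarithms.

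## VII. Case Studies

### A. Linear regression and SVM classification

With a common delay $\tau$, the optimal error at time $T$ is about $(\tau/T)^3$ for smooth losses and $(\tau/T)^{3/2}$ for Lipschitz losses. A unit of delay thus adds about $\varepsilon^{-1/3}$ to the training time of regression and $\varepsilon^{-2/3}$ to that of the SVM. In this sense, the greater delay sensitivity reported for the SVM in [2] is intrinsic to the task.

For an isolated straggler, the order is reversed. Let one client have delay $D\ge1$ and the others delay 1. Then $\bar\tau_q$ is of order $1+D/C^{1/q}$. The straggler is harmless up to $D\approx C^{1/3}$ in regression, and up to $D\approx C^{2/3}$ for the SVM.

A synchronous protocol that waits for all clients needs of order $\varepsilon^{-1/q}$ rounds, by Lemma 6(a) with equal delays. At high accuracy, asynchrony therefore gains a factor $\tau_{\max}/\bar\tau_q$ in time and $\bar e_1/\bar e_s$ in energy, up to logarithms.

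### B. Partial participation

For equal costs, the optimal energy of randomized protocols can be found at every accuracy.

**Corollary 2.** Let $e_c=1$ for all $c$. Up to logarithmic factors and an additive term $C$, the least energy of a protocol of accuracy $\varepsilon$ is
$$\min\big\{C\varepsilon^{-1/q},\ \sqrt C\,\varepsilon^{-3/(2q)}\big\}.$$

*Proof.* The lower bound is Lemma 6(c) with $k=\lfloor C/2\rfloor$ and $N=\max\{1,E/k\}$. Theorem 1 attains the first term.

For the second term, we use Katyusha [7]. It minimizes an average of $C$ convex $L$-smooth functions plus a known $\mu$-strongly convex term, from initial gap $U_0$ to expected error $\varepsilon$, with $O((C+\sqrt{CL/\mu})\log(U_0/\varepsilon))$ component gradients. Take the known term to be $\frac\varepsilon2\|x\|^2$ restricted to $\mathcal B$. Use $L=1$ in case (S), and $\eta=\varepsilon$ with $L=1/\varepsilon$ in case (L). Step 1 of the main loop of Algorithm 1 gives $U_0\le L/2$. Rescaling $\varepsilon$ by a constant completes the proof. ∎

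Client sampling thus saves energy, beyond logarithmic factors, exactly when $C$ exceeds the optimal number of rounds $\varepsilon^{-1/q}$. Below that threshold, accelerated variance reduction is not optimal for linear models.

## VIII. Conclusion

For linear models with normalized features and arbitrary heterogeneity, the optimal time and energy of AFL are given by explicit power means of the clients' delays and costs. One protocol attains both, using only loss values and gradients.

The results have limits. They are worst-case statements in high dimension and assume exact local gradients. They do not charge the server for the Gaussian averages that define its centers. The randomized lower bounds use losses with an insensitive zone, and are not claimed for plain least squares or the plain hinge.

When there are many clients and the accuracy is low, randomized protocols can use less energy than Algorithm 1. Whether they can also keep the optimal time in that regime remains open.

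## Appendix

We prove Lemma 6(a) and (b) for deterministic protocols and the loss $(\frac14-bt)_+$ with $b=\pm1$. After rescaling, this is the usual hinge loss on a ball of radius 4.

There is one chain, so we drop the index $h$. Fix a unit vector $u_*$ in advance, and choose every $u_i$ orthogonal to it as well. Put $v_1=u_1-\gamma u_*$ and $v_i=u_i-u_{i-1}$ for $i\ge2$. Replace link $i$ by the three samples
$$\big(\tfrac12(u_*+v_i),\,+1\big),\qquad\big(\tfrac12(u_*-v_i),\,+1\big),\qquad\big(\tfrac12u_*,\,-1\big).$$
Replace each null sample by the same triple with $v_i=0$. All features have norm at most 1, because $\gamma\le8^{-1/2}$.

If $\langle v_i,x\rangle=0$, the first two samples have equal margins, so $v_i$ cancels from the gradient. The triple then contributes exactly what a null triple does, for every $\eta$. The truncated run is again the true run, and $\langle u_M,\hat x\rangle=0$.

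Write $t=\frac12\langle u_*,x\rangle$ and $w_i=\frac12\langle v_i,x\rangle$. The loss of a triple satisfies
$$(\tfrac14-t-w_i)_++(\tfrac14-t+w_i)_++(\tfrac14+t)_+\ge\tfrac12+\max\{|w_i|,\ \tfrac14-t\}.$$
Every triple has loss exactly $\frac12$ at $x^*=\frac12(u_*+\gamma\sum_iu_i)\in\mathcal B$.

At $\hat x$, we have $\sum_iw_i=-\gamma t$. If $t\ge\frac18$, the total excess loss of the chain is at least $\gamma/8$. If $t<\frac18$, each triple has excess at least $\frac18\ge\gamma/8$. Each triple of the chain has weight at least $k/(3CM)$ in $F$. Therefore
$$F(\hat x)-F(x^*)\ge\frac{k}{24C}M^{-3/2}\gtrsim\frac kCN^{-3/2}.\qquad∎$$
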